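\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cx}{\le_{\rm cx}}
\newcommand{\icx}{\le_{\rm icx}}
\newcommand{\K}{\mathcal K}
\newcommand{\X}{\mathcal X}
\newcommand{\hx}{\widehat x}

\title{\LARGE\bf Optimal Discarding in Two-Hop Relay Routing\\ with a Prescribed Mean Number of Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Fluid and linear quadratic control of two-hop routing prescribe the expected number of copies of a message over time. We ask which copies should be discarded in order to follow such a trajectory, when contacts are Poisson and relays act independently. For every continuous feasible trajectory, one rule maximizes the exact delivery probability for all deadlines: a relay drops its copy when its cumulative holding time reaches a time-dependent quota. The quota and the delay distribution have closed forms if the relative decay rate of the trajectory never exceeds the source contact rate. For nondecreasing trajectories, probabilistic forwarding without discarding is the worst choice, and memoryless timers lose at most a factor two, which is sharp, in the logarithm of the miss probability. With periodic source contacts, a rule that is best for all deadlines need not exist.
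\end{abstract}

\section{Introduction}

A delay tolerant network (DTN) cannot count on end-to-end paths, and moves a message by leaving copies with mobile relays. Under two-hop routing \cite{GT}, relays obtain copies only from the source and hand them only to the destination. Copies occupy memory, so they carry timers. A relay whose timer has expired receives the message again at its next contact with the source.

Altman, Ba\c{s}ar and De Pellegrini \cite{ABP} turned the timers into a dynamic control. Their state is the expected number of copies, and their control determines the expected flow of discards. A solution of their problem therefore says \emph{how many} copies to drop at each instant. It does not say \emph{which} ones. We could drop copies at random, as their memoryless timers do, or drop the oldest, or use the whole history of each relay. These choices can share the same mean trajectory and the same cost in \cite{ABP}, and still have very different delivery probabilities. Our objective is to find the best and the worst of them.

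We have not found this question in the DTN literature. Two-hop routing with a given timer law is evaluated in \cite{ANA}. Monotone policies, in which copies are never dropped, are optimized in a fluid model in \cite{ABD}. Forwarding decisions are optimized for finitely many relays in \cite{SKS,BGGC}. Drop policies such as \cite{KBS} choose among different messages in one buffer. Here we fix the trajectory and optimize the exact delay distribution over all timers that depend on a relay's own history of source contacts.

The closest mathematical results come from two other areas. In a queue with given arrival and departure epochs, first-in first-out service minimizes the variability of the waiting time and last-in first-out maximizes it \cite{Kin,Vas}. Those results concern a single visit. A relay returns many times, its total holding time is what matters, and each decision changes the state in which it returns. We handle this feedback by a fixed point argument built on the reflection formula for priority queues, as developed in \cite{ABKR}. Our extremal rules are also analogues of the Root and Rost solutions of the Skorokhod embedding problem \cite{Root,Rost}. The idea of reading a barrier off an obstacle problem comes from that theory, see \cite{GOZ}. Barriers for a single stopping time with a prescribed law are studied in \cite{BEES}.

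In this paper we show that, with Poisson contacts and independent relays, it is best to drop the copies of the relays that have \emph{held the message longest in total}. After the model in the next section, Section~\ref{sec:main} states this result and Section~\ref{sec:sol} proves it. Section~\ref{sec:closed} gives closed forms. Section~\ref{sec:mem} measures the loss of memoryless timers and treats an infinite horizon. Section~\ref{sec:per} shows that the result fails for periodic contacts. Section~\ref{sec:num} gives a numerical example and Section~\ref{sec:concl} concludes.

\section{The Model}

There are $K$ classes of relays, with $N_i$ relays in class $i$, all empty at time $0$. A relay of class $i$ meets the source at rate $\mu_i>0$ and the destination at rate $\lambda_i>0$. All contact processes are independent and Poisson. The delay $T_d$ is the first time at which a relay holding a copy meets the destination. As in \cite{ABP}, timers do not react to contacts with the destination.

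Consider one relay and drop the class index. It is empty for a time $\eta_1$, holds a copy for a time $H_1$, is empty for a time $\eta_2$, and so on. A \emph{rule} is a law of $(\eta_n,H_n)_{n\ge1}$, with $H_n\in[0,\infty]$, under which each $\eta_n$ is independent of $(\eta_k,H_k)_{k<n}$ and has distribution function
\[
F(a)=1-e^{-\mu a}.
\]
Thus $H_n$ may be any randomized function of the relay's past, and $H_n=0$ means that the copy is refused. A mixture of rules is a rule. We write $\eta$ for a generic variable with law $F$.

With $d_0=S_0=0$, let
\[
a_n=d_{n-1}+\eta_n,\qquad d_n=a_n+H_n,\qquad S_n=\eta_1+\dots+\eta_n .
\]
The $n$-th copy is held during $[a_n,d_n)$. Let $\xi(t)$ be the indicator that a copy is held at time $t$. The cumulative holding and empty times are
\[
L(t)=\int_0^t\xi(v)\,dv,\qquad O(t)=t-L(t),
\]
so that $O(t)=S_n$ on $[a_n,d_n)$. The \emph{curve} of the rule is $x(t)=E\xi(t)$, and $\hx(t)=\int_0^tx(v)\,dv$. The probability that this relay has not delivered by time $t$ is its \emph{miss probability}
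\[
q(t)=Ee^{-\lambda L(t)} .
\]
Unless stated otherwise, relays follow their rules independently of each other. Then $P(T_d>t)$ is the product of their miss probabilities. We denote by $X_i(t)$ the expected number of copies in class $i$, which is the state variable of \cite{ABP}.

The expected number of discards by time $t$, refusals included, is (see Proposition~\ref{prop:flow})
\begin{equation}\label{eq:Delta}
\Delta(t)=\mu\,(t-\hx(t))-x(t).
\end{equation}
Let $\X$ be the convex set of Borel functions $x:[0,\infty)\to[0,1]$ with $x(0)=0$ for which $\Delta$ is nondecreasing. Equivalently, $e^{\mu t}(1-x(t))$ is nondecreasing. The curve of every rule lies in $\X$. We call $x$ \emph{admissible} if it lies in $\X$ and is continuous. The function $w=\Delta+x$ solves $\dot w=\mu(1+\Delta-w)$ with $w(0)=0$, so $\Delta$ determines $x$ through
\begin{equation}\label{eq:conv}
\Delta(t)+x(t)=F(t)+\int_0^t\Delta(t-a)\,dF(a).
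\end{equation}

The timers of \cite{ABP} form the \emph{memoryless rule}: a copy is dropped at a deterministic rate $M(t)\ge0$, which we take to be locally bounded. Its curve is admissible and solves
\begin{equation}\label{eq:ode}
\dot x=\mu(1-x)-M(t)x .
\end{equation}

\begin{remark}\label{rem:jensen}
The fluid delivery probability is $D(t)=1-\exp(-\sum_i\lambda_i\int_0^tX_i)$. In \cite[eq.~(4)]{ABP} it is presented as a lower bound on the true one. Since $e^{-z}$ is convex, Jensen's inequality gives the opposite:
\begin{equation}\label{eq:jensen}
P(T_d\le t)\le D(t).
\end{equation}
This holds even if the relays coordinate. How much of $D(t)$ is obtained depends on the rule.
\end{remark}

\section{Choosing the Copies to Discard}\label{sec:main}

We write $Y\cx Y'$ if $E\phi(Y)\le E\phi(Y')$ for all convex $\phi$, and $Y\icx Y'$ if this holds for all increasing convex $\phi$. We use the following standard facts for bounded variables \cite[Sections 3.A and 4.A]{SS}. The relation $Y\icx Y'$ is equivalent to $E(Y-s)^+\le E(Y'-s)^+$ for all $s$. It is also equivalent to $\int_p^1G_Y\le\int_p^1G_{Y'}$ for all $p\in(0,1)$, where $G$ denotes the quantile function. For equal means it coincides with $\cx$, and $\cx$ is preserved by independent sums.

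Given a lower semicontinuous function $b$, the \emph{quota rule} with quota $b$ is defined by
\[
d_n=\inf\{t\ge a_n:\ t-S_n\ge b(t)\}.
\]
In words, a copy is dropped as soon as $L(t)\ge b(t)$. The relay needs one counter, and the expiry time is known when the copy is received.

\begin{theorem}\label{thm:one}
Let $x$ be admissible.
\begin{enumerate}
\item[(a)] There are a \emph{best rule} and a \emph{worst rule} with curve $x$, depending only on $x$ and $\mu$, whose holding times $L_+$ and $L_-$ satisfy
\[
L_+(t)\cx L(t)\cx L_-(t)\qquad\text{for all }t\ge0
\]
for every rule with curve $x$. For each $t$ and $\lambda$, the attainable miss probabilities form the interval $[q_+(t),q_-(t)]$, where $q_\pm(t)=Ee^{-\lambda L_\pm(t)}$.
\item[(b)] The best rule is a quota rule, with the quota given by (\ref{eq:sigma}) below. It is the only rule with curve $x$ such that $q(t)=q_+(t)$ for all $t$.
\end{enumerate}
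\end{theorem}

In a network only the class totals $X_i$ are prescribed. Relays of one class could be given different curves, for instance by letting a few of them carry the whole load. This never helps.

\begin{theorem}\label{thm:net}
Let $x_i$ be admissible for class $i$, with extremal miss probabilities $q_{i,\pm}$. Let the relays follow arbitrary independent rules, which may differ within a class.
\begin{enumerate}
\item[(a)] If $X_i\le N_ix_i$ for every $i$ and at all times, then for all $t$
\[
P(T_d>t)\ge\prod_{i=1}^Kq_{i,+}(t)^{N_i}.
\]
Equality holds when every relay uses the best rule for its $x_i$.
\item[(b)] If $X_i=N_ix_i$ for every $i$, then $P(T_d>t)\le\prod_iq_{i,-}(t)^{N_i}$, with equality for the worst rules. Under the same constraint, the best rules minimize in convex order the total holding time of each class over $[0,t]$.
\item[(c)] For each $t$, $\log q_+(t)$ is a convex and nonincreasing functional of the admissible curve $x$.
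\end{enumerate}
\end{theorem}

The control, memory and energy costs in \cite{ABP} are convex functionals of $X$. By Theorem~\ref{thm:net}, minimizing such a cost plus the exact $\log P(T_d>\tau)$, over independent rules with continuous class totals, is a deterministic convex problem in $X$. For a cap on the expected memory the optimal curve is explicit.

\begin{corollary}\label{cor:cap}
Let $c_i\ge0$ be continuous. Among independent rules with $X_i(t)\le N_ic_i(t)$ for all $i$ and $t$, the delay is stochastically minimized by the best rules for the curves
\[
x_i(t)=1-\max\Big\{e^{-\mu_it},\ \max_{0\le v\le t}e^{-\mu_i(t-v)}(1-c_i(v))\Big\}.
\]
\end{corollary}

\begin{IEEEproof}
This curve is admissible, and it is the largest member of $\X$ below $c_i$. Since $X_i/N_i\in\X$, Theorem~\ref{thm:net}(a) applies.
\end{IEEEproof}

\section{Solution to the Discarding Problem}\label{sec:sol}

\subsection{Flow equations}

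Label the $n$-th copy by $S_n$, which is the relay's empty time for as long as that copy is held. For $t,s\ge0$, count acquisitions and discards by time and label:
\[
A(t,s)=\sum_{n\ge1}P(a_n\le t,\ S_n\le s),\qquad
J(t,s)=\sum_{n\ge1}P(d_n\le t,\ S_n\le s).
\]
Both are at most $\mu s$, because the $S_n$ are the points of a Poisson process of rate $\mu$. Their difference is
\begin{equation}\label{eq:Q}
Q(t,s):=A(t,s)-J(t,s)=P(\xi(t)=1,\ O(t)\le s).
\end{equation}
For $x\in\X$ define the operators
\begin{align*}
\K J(t,s)&=F(t\wedge s)+\int_0^{t\wedge s}J(t-a,s-a)\,dF(a),\\
\Gamma_+A(t,s)&=\inf_{0\le v\le t}\,[A(v,s)+\Delta(t)-\Delta(v)],\\
\Gamma_-A(t,s)&=\sup_{0\le v\le t}\,[A(v,s)-x(v)].
\end{align*}

\begin{proposition}\label{prop:flow}
For every rule with curve $x$, the expected number of discards by time $t$ is $\Delta(t)$, and
\begin{gather}
A(t,s)=\mu E\min(O(t),s),\label{eq:AO}\\
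A=\K J,\qquad \Gamma_-A\le J\le\Gamma_+A.\label{eq:AJ}
\end{gather}
\end{proposition}

\begin{IEEEproof}
Let $R_n=(\min(t-d_n,s-S_n))^+$ for $n\ge0$. It is independent of $\eta_{n+1}$. Splitting the empty time into its periods gives
\[
\min(O(t),s)=\sum_{n\ge0}\min(\eta_{n+1},R_n),
\qquad\text{while}\qquad
A(t,s)=\sum_{n\ge0}P(\eta_{n+1}\le R_n).
\]
Since $\mu E\min(\eta,r)=F(r)$, conditioning on $R_n$ gives (\ref{eq:AO}). Conditioning on $\eta_{n+1}$ instead gives $A=\K J$, where the term $n=0$ is $F(t\wedge s)$. Taking $s=t$ in (\ref{eq:Q}) and (\ref{eq:AO}) shows that the expected number of discards, $J(t,t)$, equals $\Delta(t)$.

For $v\le t$ we have $J(v,s)\le J(t,s)\le J(v,s)+\Delta(t)-\Delta(v)$. By (\ref{eq:Q}), $A(v,s)-x(v)\le J(v,s)\le A(v,s)$. Together these give the two inequalities.
\end{IEEEproof}

Fix $\tau>0$ and let $A$ be any continuous function on $[0,\tau]^2$. Then $\Gamma_\pm A$ is bounded, Borel in $t$ and continuous in $s$. The substitution $r=t-a$ and dominated convergence show that $\K\Gamma_\pm A$ is continuous. The maps $\K\Gamma_\pm$ preserve the pointwise order, and they are contractions of $C([0,\tau]^2)$ with constant $F(\tau)<1$.

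Their unique fixed points are consistent in $\tau$ and so define functions $A_\pm=A_\pm^x$ on $[0,\infty)^2$ with
\begin{equation}\label{eq:fix}
A_+=\K\Gamma_+A_+,\qquad A_-=\K\Gamma_-A_- .
\end{equation}
Changing $x$ by at most $\varepsilon$ on $[0,\tau]$ changes $\Gamma_\pm A$ by at most $2(1+\mu\tau)\varepsilon$. Hence $A^x_\pm$ depends continuously on $x\in\X$ for locally uniform convergence.

By (\ref{eq:AJ}), every rule with curve $x$ satisfies $\K\Gamma_-A\le A\le\K\Gamma_+A$, and its $A$ is continuous by (\ref{eq:AO}). Iterating these inequalities gives
\begin{equation}\label{eq:comp}
A_-\le A\le A_+ .
\end{equation}

\subsection{The extremal rules}

\begin{proposition}\label{prop:exist}
If $x$ is admissible, then each of $A_+$ and $A_-$ is the function $A$ of some rule with curve $x$.
\end{proposition}

\begin{IEEEproof}
We first build rules that discard only at the times $t_k=kh$, where $h>0$. Suppose that the relay holds a copy at $t_{k-1}$ with probability $x(t_{k-1})$. Just before $t_k$ it then holds one with probability
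\[
1-e^{-\mu h}(1-x(t_{k-1}))\ge x(t_k).
\]
The label of that copy has no atoms, because no $S_n$ has any. So we can bring the holding probability down to exactly $x(t_k)$ by dropping the copies with labels below a deterministic threshold (case $+$), or above one (case $-$). The curve $x_h$ of the resulting rule equals $1-e^{-\mu(t-t_k)}(1-x(t_k))$ on $[t_k,t_{k+1})$. Thus $x_h\to x$ locally uniformly as $h\to0$. Let $\Delta_h$ correspond to $x_h$.

Just before $t_k$, a copy with label at most $s$ is held with probability $A(t_k,s)-J(t_{k-1},s)$. Therefore
\begin{align*}
J(t_k,s)&=\min\{A(t_k,s),\ J(t_{k-1},s)+\Delta_h(t_k)-\Delta_h(t_{k-1})\}&&\text{in case }+,\\
J(t_k,s)&=\max\{J(t_{k-1},s),\ A(t_k,s)-x_h(t_k)\}&&\text{in case }-.
\end{align*}
Both $J(\cdot,s)$ and $\Delta_h$ are constant between grid points, and $J(0,s)=A(0,s)=0$. Solving the recursions gives, respectively,
\[
J(t,s)=\min_{t_j\le t}[A(t_j,s)+\Delta_h(t)-\Delta_h(t_j)],\qquad
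J(t,s)=\max_{t_j\le t}[A(t_j,s)-x_h(t_j)].
\]
With the operators formed from $x_h$, the first is at least $\Gamma_+A$ and the second is at most $\Gamma_-A$. By (\ref{eq:AJ}) equality holds, so $A=A_\pm^{x_h}$.

The laws of these rules on $([0,\infty)\times[0,\infty])^{\mathbb N}$ are tight. Take a weak limit along a sequence $h\to0$. The law of $\eta_n$ and its independence of the earlier coordinates pass to the limit, so the limit is a rule. The bounded functional
\[
O(t)=\sum_{n\ge0}\min(\eta_{n+1},(t-d_n)^+)
\]
is continuous at every sequence with $\sum_n\eta_n=\infty$, since the sum is finite in a neighborhood of such a sequence. By (\ref{eq:AO}), the limit rule has $A=\lim A_\pm^{x_h}=A_\pm^x$. It also has $EO(t)=t-\hx(t)$ for all $t$. Its curve is right-continuous, and hence equals $x$.
\end{IEEEproof}

For admissible $x$, Propositions~\ref{prop:flow} and~\ref{prop:exist} give $A_+(t,0)=\Gamma_+A_+(t,0)=0$. We may therefore define
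\begin{equation}\label{eq:sigma}
\sigma(t)=\max\{s\in[0,t]:\ A_+(t,s)=\Gamma_+A_+(t,s)\},\qquad b(t)=t-\sigma(t).
\end{equation}

\begin{proposition}\label{prop:quota}
Let $x$ be admissible. Any rule with curve $x$ and $A=A_+$ is the quota rule with quota $b$.
\end{proposition}

The proof is in the Appendix.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:one}]
Take the two rules of Proposition~\ref{prop:exist}. Every rule with curve $x$ has $EO(t)=t-\hx(t)$, so (\ref{eq:AO}) gives
\begin{equation}\label{eq:call}
\mu E(O(t)-s)^+=\mu(t-\hx(t))-A(t,s),\qquad s\ge0.
\end{equation}
By (\ref{eq:comp}), $O_+(t)\cx O(t)\cx O_-(t)$. The same order holds for $L=t-O$. Mixtures of the two rules give all intermediate miss probabilities. This proves (a).

For (b), note that
\[
q(t)=\lambda^2\int_0^\infty e^{-\lambda l}\,E(l-L(t))^+\,dl .
\]
The integrand is continuous in $l$ and is minimized pointwise by the best rule. If $q(t)=q_+(t)$, the two integrands agree, and (\ref{eq:call}) gives $A(t,\cdot)=A_+(t,\cdot)$. Now apply Proposition~\ref{prop:quota}.
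\end{IEEEproof}

\subsection{Several relays}

For $x\in\X$ and $s\ge0$ let $V^x(t,s)=\mu(t-\hx(t))-A^x_+(t,s)$. By (\ref{eq:comp}) and (\ref{eq:call}), every rule with curve $x$ has
\begin{equation}\label{eq:V}
\mu E(O(t)-s)^+\ge V^x(t,s),
\end{equation}
with equality for the best rule when $x$ is admissible.

\begin{proposition}\label{prop:convex}
For each $t$, the function $V^x(t,s)$ is jointly convex in $(s,x)\in[0,\infty)\times\X$, and it is nonincreasing in $x$.
\end{proposition}

This is also proved in the Appendix.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:net}]
By independence it suffices to treat one class of $N$ relays, with admissible curve $x$. Let relay $j$ have curve $y_j\in\X$ and miss probability $q_j$, and suppose that $N^{-1}\sum_jy_j\le x$. Fix $t$. Let $G_j$ and $G_+$ be the quantile functions of $O_j(t)$ and $O_+(t)$, and put $\bar G=N^{-1}\sum_jG_j$.

Any bounded $Y$ satisfies $\int_p^1G_Y\le E(Y-s)^++(1-p)s$, with equality at $s=G_Y(p)$. Put $s_j=G_j(p)$ and $\bar s=\bar G(p)$. Proposition~\ref{prop:convex} and (\ref{eq:V}) give
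\[
\int_p^1G_+\le\frac{V^x(t,\bar s)}{\mu}+(1-p)\bar s
\le\frac1N\sum_j\Big[\frac{V^{y_j}(t,s_j)}{\mu}+(1-p)s_j\Big]
\le\int_p^1\bar G .
\]
Hence $O_+(t)\icx\bar G(U)$, where $U$ is uniform on $(0,1)$. By H\"older's inequality,
\[
Ee^{\lambda O_+(t)}\le Ee^{\lambda\bar G(U)}\le\prod_j\big(Ee^{\lambda G_j(U)}\big)^{1/N}.
\]
Multiplying by $e^{-\lambda t}$ gives $q_+^N\le\prod_jq_j$, which is (a). The case $N=1$ is the monotonicity in (c). The same computation for two best rules, with weights $\alpha$ and $1-\alpha$ in place of $1/N$, gives the convexity in (c).

For (b), suppose that $N^{-1}\sum_jy_j=x$. The uniform mixture of the $N$ rules has curve $x$, so
\[
\prod_jq_j\le\Big(\frac1N\sum_jq_j\Big)^N\le q_-^N .
\]
The means of $O_+(t)$ and $\bar G(U)$ are now equal, so $O_+(t)\cx\bar G(U)$. With independent uniforms $U_k$ and indices taken modulo $N$,
\[
\sum_kG_+(U_k)\cx\sum_k\bar G(U_k)=\frac1N\sum_{m=1}^N\sum_kG_{k+m}(U_k)\cx\sum_jO_j(t).
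\]
The last step is Jensen's inequality, since each inner sum has the law of $\sum_jO_j(t)$. Subtracting from $Nt$ gives the claim on holding times.
\end{IEEEproof}

\section{Closed-Form Solutions}\label{sec:closed}

Define
\begin{equation}\label{eq:beta}
\beta(t)=\hx(t)+\frac{x(t)}{\mu}=t-\frac{\Delta(t)}{\mu}.
\end{equation}
This is a linear function of the augmented state $(x,\hx)$ used in \cite{ABP}. For an absolutely continuous curve, $\beta$ is nondecreasing exactly when $\dot x\ge-\mu x$. Every nondecreasing curve has this property. That includes the feasible infinite-horizon trajectories of \cite[Section V]{ABP} started from an empty network.

\begin{proposition}\label{prop:closed}
Let $x$ be admissible and $\beta$ nondecreasing. Then the best rule is the quota rule with quota $\beta$, and $L_+(t)$ has the law of $\beta((t-\eta)^+)$. In particular,
\begin{equation}\label{eq:qplus}
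q_+(t)=e^{-\mu t}+\int_0^t\mu\,e^{-\mu(t-r)-\lambda\beta(r)}\,dr .
\end{equation}
\end{proposition}

\begin{IEEEproof}
The function $g=\Delta/\mu$ is nondecreasing and $1$-Lipschitz, with $g(0)=0$. The quota rule has $d_n=\inf\{t\ge a_n:g(t)\ge S_n\}$. If $g(d_{n-1})=S_{n-1}$, then $g<S_n$ before $a_n$. By induction, $d_n$ is the first time at which $g$ reaches $S_n$, and is infinite if there is none. Hence
\[
J(t,s)=\sum_{n\ge1}P\big(S_n\le\min(g(t),s)\big)=\min(\Delta(t),\mu s).
\]
The expected number of discards is thus $\Delta$, and by (\ref{eq:conv}) the curve is $x$. Every rule with curve $x$ has $J\le\min(\Delta(t),\mu s)$. So the present rule maximizes $A=\K J$ and is the best rule. Finally,
\[
\K J(t,s)=\mu E\min\big\{\eta\wedge t+g((t-\eta)^+),\ s\big\}.
\]
By (\ref{eq:AO}), $O_+(t)$ has the law of $\eta\wedge t+g((t-\eta)^+)=t-\beta((t-\eta)^+)$.
\end{IEEEproof}

For example, the curve $x=\rho F$ with $0<\rho<1$ has $\beta(t)=\rho t$. The best timer is then
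\[
H_n=\frac{\rho}{1-\rho}\,\eta_n ,
\]
so a relay keeps each copy for a time proportional to the time it waited for it. For a constant cap $c=\rho$ in Corollary~\ref{cor:cap}, the quota is $t$ up to $t_0=-\mu^{-1}\log(1-\rho)$, and $t_0+\rho(t-t_0)$ afterwards.

\begin{proposition}\label{prop:worst}
Let $x$ be admissible and nondecreasing. The monotone rule, which accepts a copy offered at time $t$ with probability $\dot x/(\mu(1-x))$ and keeps it forever, is a worst rule. Thus
\begin{equation}\label{eq:qminus}
q_-(t)=1-\int_0^t\lambda e^{-\lambda(t-r)}x(r)\,dr .
\end{equation}
\end{proposition}

\begin{IEEEproof}
Since $x$ and $\Delta$ are both nondecreasing, $x$ is Lipschitz with $0\le\dot x\le\mu(1-x)$. So the rule is well defined and has curve $x$. For $0\le l\le t$, every rule satisfies $(L(t)-l)^+\le L(t-l)$, with equality if $\xi$ is nondecreasing. The right side has mean $\hx(t-l)$, so the monotone rule is maximal in convex order. For nondecreasing $\xi$ we have $1-e^{-\lambda L(t)}=\int_0^t\lambda e^{-\lambda(t-r)}\xi(r)\,dr$, which gives (\ref{eq:qminus}).
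\end{IEEEproof}

This comparison is at equal expected memory. A refused copy need not be sent, so the monotone rule may still be preferable when transmissions are charged separately.

When the quota grows slowly, the best rule comes within a constant factor of the fluid miss probability, uniformly in time.

\begin{proposition}\label{prop:fluid}
Let $x$ be admissible, with $\beta$ nondecreasing and $\gamma$-Lipschitz. If $\kappa:=\lambda\gamma/\mu<1$, then for all $t$
\[
e^{-\lambda\hx(t)}\le q_+(t)\le\frac{e^{-\kappa}}{1-\kappa}\,e^{-\lambda\hx(t)} .
\]
\end{proposition}

\begin{IEEEproof}
The first inequality is Jensen's. Let $L=\beta((t-\eta)^+)$. Both $-L$ and $\gamma\eta+L$ are nondecreasing functions of $\eta$. Chebyshev's association inequality and Jensen's inequality give
\[
\frac1{1-\kappa}=Ee^{\lambda\gamma\eta}\ge Ee^{-\lambda L}\;Ee^{\lambda(\gamma\eta+L)}\ge q_+(t)\,e^{\kappa+\lambda\hx(t)} .
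\]
\end{IEEEproof}

Suppose that every class satisfies these assumptions. By (\ref{eq:jensen}), coordination between relays with the same class totals can then lower $P(T_d>t)$ by at most the factor $\prod_i(e^{-\kappa_i}/(1-\kappa_i))^{N_i}$, whatever the deadline.

\section{Memoryless Timers and Infinite-Horizon Control}\label{sec:mem}

We now compare the timers of \cite{ABP} with the best rule for the same curve.

\begin{theorem}\label{thm:two}
Let $q_M$ be the miss probability of a memoryless rule whose curve $x$ is nondecreasing. Put $I(t)=\int_0^t\min(\lambda x(v),\mu)\,dv$. Then
\[
e^{-I(t)}\le q_+(t)\le q_M(t)\le e^{-I(t)/2}.
\]
In particular $q_M^2\le q_+$. The exponent $2$ cannot be lowered. For curves that rise and then fall, no fixed exponent works for all $\lambda$ and $t$.
\end{theorem}

\begin{IEEEproof}
Let $r=\max\{v\le t:\lambda x(v)\le\mu\}$. By (\ref{eq:qplus}) and Jensen's inequality,
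\[
q_+(t)\ge e^{-\mu(t-r)}q_+(r)\ge e^{-\mu(t-r)-\lambda\hx(r)}=e^{-I(t)} .
\]

For the memoryless rule let $p_k(t)=E[e^{-\lambda L(t)};\,\xi(t)=k]$. Then
\begin{equation}\label{eq:p}
\dot p_0=-\mu p_0+Mp_1,\qquad \dot p_1=\mu p_0-(M+\lambda)p_1,\qquad q_M=p_0+p_1 .
\end{equation}
So $y=p_1/q_M$ satisfies $y(0)=0$, $-\log q_M(t)=\lambda\int_0^ty$, and
\[
\dot y=f(t,y):=(1-y)(\mu-\lambda y)-M(t)y .
\]
Let $k=\mu/(\mu+\lambda x)\le1$ and $z=kx$, so that $\mu-\lambda z=k\mu$. By (\ref{eq:ode}) and $\dot x\ge0$,
\[
f(t,z)=k\,[\mu(1-z)-Mx]\ge k\dot x\ge k^2\dot x=\dot z .
\]
The comparison principle for scalar differential equations gives $y\ge z$. Since $\lambda z\ge\frac12\min(\lambda x,\mu)$, we obtain $q_M\le e^{-I/2}$.

For sharpness take $M>0$ constant and $\rho=\mu/(\mu+M)$. Then $x(t)=\rho(1-e^{-\mu t/\rho})$, and $\beta(t)-\rho t$ is bounded. By (\ref{eq:qplus}), $-t^{-1}\log q_+(t)\to\min(\lambda\rho,\mu)$. Solving (\ref{eq:p}) gives
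\begin{equation}\label{eq:qM}
q_M(t)=\frac{\theta_2e^{-\theta_1t}-\theta_1e^{-\theta_2t}}{\theta_2-\theta_1},
\end{equation}
where $\theta_1<\theta_2$ are the roots of $\theta^2-(\lambda+\mu/\rho)\theta+\lambda\mu$. For $\lambda=\mu/\rho$ we get $\theta_1=\mu/(1+\sqrt{1-\rho})$. Hence $\log q_+(t)/\log q_M(t)\to1+\sqrt{1-\rho}$, which tends to $2$ as $\rho\to0$.

For the last claim take $\mu=1$ and $\lambda>1$. Let $x(t)=1-e^{-t}$ for $t\le1$ and $x(t)=(e-1)e^{-t}$ afterwards. This is the curve of $M=0$ on $[0,1]$ and $M=1/x$ afterwards, and $\beta(t)=\min(t,1)$. Proposition~\ref{prop:closed} gives
\[
q_+(\lambda+1)\le e^{-\lambda}+P(\eta>\lambda)=2e^{-\lambda}.
\]
Now let $r=1+\log\lambda$. Given $\eta_1>r$, the holding probability of the memoryless rule solves (\ref{eq:ode}) from the value $0$ at time $r$, so it stays below $x$. Jensen's inequality gives, for all $t$,
\[
q_M(t)\ge e^{-r}\exp\Big(-\lambda\int_r^\infty x\Big)\ge\frac{e^{-2}}{\lambda}.
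\]
So $\log q_+/\log q_M$, evaluated at $t=\lambda+1$, tends to infinity with $\lambda$.
\end{IEEEproof}

The truncation at $\mu$ also changes how a memory budget should be shared between classes over an infinite horizon.

\begin{corollary}
Among independent rules with $\sum_iX_i(t)\le B$ for all $t$, the largest value of $\limsup_{t\to\infty}-t^{-1}\log P(T_d>t)$ is
\[
\max\Big\{\sum_iN_i\min(\lambda_i\rho_i,\mu_i):\ \rho\in[0,1]^K,\ \sum_iN_i\rho_i\le B\Big\}.
\]
It is attained by the quotas $b_i(t)=\rho_it$ for a maximizing $\rho$.
\end{corollary}

\begin{IEEEproof}
Every relay has $q(t)\ge e^{-\lambda\hx(t)}$ and $q(t)\ge P(\eta_1>t)=e^{-\mu t}$. Summing logarithms gives the upper bound, with $\rho_i=(N_it)^{-1}\int_0^tX_i$. The quota $\rho_it$ has curve $\rho_i(1-e^{-\mu_it})\le\rho_i$, and (\ref{eq:qplus}) gives the exponent $\min(\lambda_i\rho_i,\mu_i)$.
\end{IEEEproof}

Classes should thus be filled in decreasing order of $\lambda_i$, each up to $N_i\min(1,\mu_i/\lambda_i)$ expected copies. Maximizing the fluid exponent would fill each up to $N_i$.

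\section{Periodic Contacts}\label{sec:per}

One might expect Theorem~\ref{thm:one} to follow from an interchange argument valid for any contact process. It does not. The reduction below is in the spirit of the hardness results for joint mixability in \cite{Haus}.

\begin{proposition}
Suppose that a relay meets the source at the times $0,h,2h,\dots$, and the destination at Poisson times. There is an attainable piecewise constant curve for which no choice of timers minimizes $q(t)$ for all $t$. For such curves, deciding whether $q(\tau)=e^{-\lambda\hx(\tau)}$ is attainable is NP-hard.
\end{proposition}

\begin{IEEEproof}
Given positive integers $w_1,\dots,w_n<h$, let $x=1/2$ on the windows $[kh-w_k,kh)$ and $x=1$ elsewhere. Within a window, $\xi$ is nonincreasing with constant mean, so it is almost surely constant. Hence $O(mh)=\sum_{k\le m}w_k\epsilon_k$ for fair bits $\epsilon_k$, and every joint law of fair bits can be realized.

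By strict convexity, $q(mh)=e^{-\lambda\hx(mh)}$ holds exactly when this sum almost surely equals $\frac12\sum_{k\le m}w_k$. That is possible exactly when $w_1,\dots,w_m$ split into two sets of equal sum, in which case we choose either set with probability $1/2$. For $m=n$ this is the PARTITION problem.

For $w=(1,1,2)$, optimality at $2h$ requires $\epsilon_1\ne\epsilon_2$, while optimality at $3h$ requires $\epsilon_1=\epsilon_2$.
\end{IEEEproof}

\section{Numerical Results}\label{sec:num}

Take one class with $N=10$ and $\lambda=10\mu$, and the trajectory $X(t)=1-e^{-10\mu t}$ generated by $M=9\mu$. The table gives $P(T_d>t)$, evaluated from (\ref{eq:qplus}), (\ref{eq:qM}) and (\ref{eq:qminus}).

\begin{center}
\begin{tabular}{lcc}
\hline
 & $\mu t=1$ & $\mu t=2$\\
\hline
Fluid value $1-D(t)$ & $1.2\cdot10^{-4}$ & $5.6\cdot10^{-9}$\\
Quota rule (best) & $1.9\cdot10^{-3}$ & $1.0\cdot10^{-6}$\\
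Memoryless rule & $7.7\cdot10^{-3}$ & $4.6\cdot10^{-5}$\\
Monotone rule (worst) & $0.35$ & $0.35$\\
\hline
\end{tabular}
\end{center}

Under all three rules the number of copies has the same binomial law at every instant. The differences come only from how the holding time is spread over the relays.

They are small when $\lambda t$ is small. Indeed $0\le L(t)\le t$ gives $1-q(t)\ge(1-\lambda t/2)\lambda\hx(t)$. So for every rule, $-\log q(t)$ lies between $(1-\lambda t/2)\lambda\hx(t)$ and $\lambda\hx(t)$.

\section{Conclusion}\label{sec:concl}

For Poisson contacts and independent relays, we have determined the exact range of delivery probabilities compatible with a continuous mean trajectory. The best value is reached, for all deadlines at once, by a quota on cumulative holding time. Timer control then splits into two steps: choose the trajectory, which is a convex problem for convex costs, and follow it with its quota rule.

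Two questions remain open. The first is the optimal rule when a relay's timer may depend on the contacts of other relays, where we have only the bound that follows Proposition~\ref{prop:fluid}. The second is which inter-contact laws, other than the exponential, admit a rule that is best for all deadlines.

\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:quota}}

The function $J$ is continuous, because
\[
|J(t,s)-J(t',s')|\le|\Delta(t)-\Delta(t')|+\mu|s-s'| .
\]
So is $\Gamma_+A$. We have $J\le\Gamma_+A$ and $\K J=A=\K\Gamma_+A$. A strict inequality at $(t,s)$ would give $\K J<\K\Gamma_+A$ at $(t+1,s+1)$. Hence $J=\Gamma_+A$.

By (\ref{eq:Q}), $Q=A-J$ is continuous and nondecreasing in $s$. Thus, for $0\le s\le t$, we have $Q(t,s)=0$ exactly when $s\le\sigma(t)$, and $\sigma$ is upper semicontinuous. Let
\[
\zeta_n=\inf\{t\ge a_n:\ \sigma(t)\ge S_n\}.
\]
We must show that $d_n=\zeta_n$ almost surely. This is trivial when $a_n=\infty$.

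\emph{Step 1: $d_n\ge\zeta_n$.} Put $\psi_s=A(\cdot,s)-\Delta$. The identity $J=\Gamma_+A$ reads
\[
\Delta(t)-J(t,s)=-\min_{v\le t}\psi_s(v),\qquad Q(t,s)=\psi_s(t)-\min_{v\le t}\psi_s(v).
\]
So $\Delta-J(\cdot,s)$ is constant on every interval on which $Q(\cdot,s)>0$. This function is the expected number of discards with label above $s$. The open set $\{t:Q(t,s)>0\}$ is a countable union of intervals. Almost surely, for every rational $s$, it therefore contains no discard time of a copy with label above $s$.

Suppose that $d_n<\infty$ and $\sigma(d_n)<S_n$. Any rational $s\in(\sigma(d_n),S_n)$ satisfies $s<d_n$, and so $Q(d_n,s)>0$. This has just been excluded. Hence $d_n\ge\zeta_n$ almost surely.

\emph{Step 2: $\sigma\le S_n$ on $[a_n,d_n)$.} For rational $s\ge0$ let $Z_s=\{t:Q(t,s)=0\}$. Let $Z_s'$ consist of a countable dense subset of $Z_s$ and of the countably many points of $Z_s$ that are isolated from the right. By (\ref{eq:Q}), almost surely there is no rational $s$ and no $t'\in Z_s'$ with $\xi(t')=1$ and $O(t')\le s$.

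Suppose that $\sigma(t)>S_n$ for some $t\in[a_n,d_n)$, and take a rational $s\in(S_n,\sigma(t))$. Then $t\in Z_s$, so $[t,d_n)$ contains some $t'\in Z_s'$. There $\xi(t')=1$ and $O(t')=S_n\le s$, which is excluded.

\emph{Step 3: $d_n\le\zeta_n$.} Suppose that $\zeta_n<d_n$, and take a rational $p\in(\zeta_n,d_n)$. Upper semicontinuity gives $\sigma(\zeta_n)\ge S_n$. Together with Step 2 this yields
\[
S_{n-1}+\eta_n=\max\{\sigma(t):\ d_{n-1}+\eta_n\le t\le p\}.
\]
For fixed $S_{n-1}$, $d_{n-1}$ and $p$, the left side is strictly increasing in $\eta_n$ and the right side is nonincreasing. So at most one value of $\eta_n$ solves the equation. Since $\eta_n$ has a density and is independent of $(S_{n-1},d_{n-1})$, this event has probability zero for each rational $p$. \hfill$\blacksquare$

\subsection*{Proof of Proposition~\ref{prop:convex}}

For $s\ge0$ let $A_0(t,s)=\mu s$ and $A_{k+1}=\K\Gamma_+A_k$, so that $A_k\to A_+^x$. Extend each $A_k$ to $s<0$ by $A_k(t,s)=\mu s$. For all real $s$ put
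\[
V_k(t,s)=\Delta(t)+x(t)-A_k(t,s),\qquad W_k(t,s)=\sup_{0\le v\le t}\,[V_k(v,s)-x(v)] .
\]
For $s\ge0$ we have $W_k=\Delta(t)-\Gamma_+A_k$. For $s<0$ we have $W_k=\Delta(t)-\mu s$, because $\Delta$ is nondecreasing. We claim that, for all real $s$,
\begin{equation}\label{eq:rec}
V_{k+1}(t,s)=\mu e^{-\mu t}(t-s)^++\int_0^tW_k(t-a,s-a)\,dF(a).
\end{equation}
By (\ref{eq:conv}), the right side equals
\[
\Delta(t)+x(t)-F(t)+\mu E(\eta\wedge t-s)^+-\int_0^{t\wedge s^+}\Gamma_+A_k(t-a,s-a)\,dF(a).
\]
Here $\mu E(\eta\wedge t-s)^+$ equals $F(t)-F(t\wedge s)$ for $s\ge0$, and $F(t)-\mu s$ for $s<0$. In both cases the expression is $\Delta(t)+x(t)-A_{k+1}(t,s)$, which proves (\ref{eq:rec}).

The function $V_0(t,s)=\mu(t-\hx(t)-s)$ is affine in $(s,x)$ and nonincreasing in $x$. Joint convexity and monotonicity in $x$ are preserved by each operation in (\ref{eq:rec}): subtracting $x(v)$, taking a supremum, shifting $s$, integrating against $dF$, and adding a convex function of $s$. So every $V_k$ has both properties, and so does the limit $V^x$ on $s\ge0$. \hfill$\blacksquare$

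\end{document}
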